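# Scheduling in Wireless Networks without a Law of Large Numbers: When the Greedy Primal-Dual Approach Forgets Its Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the greedy primal-dual scheduler of Li and Negi recovers from finitely many wrong decisions when channels and arrivals are bounded but otherwise arbitrary. For a cost equal to average power plus a smooth strongly convex function of time averages, we define a curvature index. The scheduler recovers on every input if the index is below 2, and fails on some input if it is above 2.

For a common smooth, increasing, strongly concave link utility $U$, rates in $[a,b]$ and the quadratic penalty, the answer is exact: recovery holds in all networks if and only if $(v-r)U'''(r)/U''(r)\le 2$ for all $r,v\in[a,b]$. For $\gamma$-fair utilities and $a>0$ this reads $\gamma\le(b+a)/(b-a)$. When the condition fails, there is a network in which the scheduler is optimal at every time, yet after one mistake chooses the wrong mode forever. For minimum power scheduling with penalty $\|\cdot\|_2^\alpha$, $\alpha>1$, recovery always holds if and only if $\alpha=2$.

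## I. Introduction

Online wireless schedulers summarize the past by queue lengths and average rates. Occasionally they make a wrong decision, for example after a lost control message. The direct effect of one mistake on the averages at time $t$ is $O(1/t)$. However, the mistake also changes later decisions, and it is not obvious that these changes die out.

Li and Negi [1] proposed a greedy primal-dual scheduler and analyzed it assuming only that the network processes have bounded increments and satisfy the Strong Law of Large Numbers (SLLN). They pointed out that it therefore corrects any finite history of mistakes. The reason is that every run approaches the optimum of one static problem. If user mobility or traffic keeps the empirical frequencies from converging, there is no such problem. *Is the correction of mistakes a property of the algorithm, or only of the SLLN?*

In this paper we show that the answer is decided by the third derivative of the cost. We consider costs that depend on time averages, as in all the examples of [1].

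1. For average power plus a smooth strongly convex cost, there is an index $\chi$ such that mistakes are always forgotten if $\chi<2$, but not if $\chi>2$ (Theorems 1 and 4). The case $\chi=2$ is left open in this generality.
2. For a common smooth, increasing, strongly concave link utility and the quadratic penalty, mistakes are forgotten in all networks exactly when an explicit number $\Lambda$ is at most 2 (Theorems 2 and 5). For $1\le\Lambda\le2$, their effect on cumulative service has worst-case growth exponent $\Lambda/2$.
3. In the same setting, $\Lambda\le2$ is also the exact condition for the algorithm to be asymptotically optimal whenever some clairvoyant schedule is (Corollary 1).
4. Of the penalty exponents $\alpha>1$ allowed in [1], only $\alpha=2$ always forgets in minimum power scheduling (Theorem 6).

Max-weight and gradient schedulers [2]–[5] are usually analyzed under stationarity or averaging assumptions. For arbitrary inputs, Neely [6] compares a drift-based scheduler with policies of finite lookahead. In online fair allocation, vanishing regret is known for i.i.d. inputs and for controlled departures from stationarity [7]–[9], and [8] gives multiplicative guarantees for a greedy rule against restricted adversaries. These works compare one run with a benchmark, whereas we compare two runs on an unrestricted input.

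The closest fact to ours is that max-weight fluid dynamics are nonexpansive, which Sharifnassab, Tsitsiklis and Golestani [10] use to bound fluctuations. That is the case of a quadratic cost, whose Hessian is constant. We combine the same monotonicity argument with contraction in a varying metric [11]. Our counterexamples are related in spirit to the loss of incremental positivity studied in [12], and the form of the guarantee in item 3 is borrowed from Hanneke [13]. To our knowledge, the criteria and their converses are new.

Section II gives the model, and Section III defines the indices. Section IV proves the positive results and Section V their converses. Section VI works out examples, and Section VII concludes.

## II. Network Model and Problem Formulation

This section describes the network and the algorithm, and then defines forgetting.

### A. Network Model

In slot $t$ the network offers a finite nonempty set $\mathcal O_t$ of *options* $(p,v)$. The powers $p$ are uniformly bounded, and the vectors $v$ lie in a compact convex set $\mathcal V$ with nonempty interior. The *input* consists of the sequence $\{\mathcal O_t\}$ and an initial value $s(0)\in\mathcal V$. It is arbitrary, but does not react to the scheduler. It is *finite-state* if only finitely many different sets occur.

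A *schedule* selects $(p_t,v_t)\in\mathcal O_t$ for every $t$, possibly with knowledge of the future. Its averages and cost are
$$c(t)=\frac1t\sum_{j\le t}p_j,\qquad s(t)=\frac1t\sum_{j\le t}v_j,\qquad g(t)=c(t)+\psi(s(t)),$$
where $\psi$ is convex and continuously differentiable. We call $\psi$ *regular* if it is $C^3$ with positive definite Hessian on $\mathcal V$. All norms are Euclidean.

The main instance is the network of [1]. In state $m$, mode $k$ has power $p_k^{(m)}$ and rate vector $G_k^{(m)}\in[a,b]^n$, where $0\le a<b$. The scheduler also picks a slack $u\in\{\epsilon,z_{\max}\}^n$, where $0<\epsilon<z_{\max}$. With bounded arrivals $A_t$ and routing matrix $R(m)$, put
$$v=\big(G_k^{(m)},\ A_t-R(m)G_k^{(m)}+u\big).$$
Then $s=(r,w)$ consists of the throughputs and the scaled virtual queues. As in the penalized problem PEN of [1], rates count offered service, and $w$ may have either sign. For $\beta>0$ and $\alpha>1$ we take
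$$\psi(r,w)=-\sum_{i=1}^nU(r_i)+\frac\beta\alpha\|w\|^\alpha, \tag{1}$$
where $U\in C^3[a,b]$ and $U'>0>U''$. Either block may be omitted, and omitting $r$ gives minimum power scheduling. For $\alpha=2$, the function (1) is regular.

### B. Scheduling Algorithm

> **Algorithm 1.** In slot $t$, choose an option $(p,v)\in\mathcal O_t$ with the smallest *score* $p+\nabla\psi(s(t-1))^Tv$.

This is the algorithm of [1] for our costs. Its first step minimizes the score over the mode, up to a factor equal to the frequency of the current state. Its second step minimizes the score over the slack.

For any schedule, the *error* $e_t\ge0$ is the score of its choice minus the smallest score, both computed from its own $s(t-1)$. Slot $t$ is a *mistake* if $e_t>0$. A schedule is *nearly greedy* if $\sum_{j\le t}e_j=o(t)$. This allows $o(t)$ arbitrary mistakes.

### C. Forgetting and Optimality

Two schedules *merge* if $c(t)-c'(t)\to0$ and $s(t)-s'(t)\to0$. Algorithm 1 *forgets* on an input if any two schedules with finitely many mistakes merge.

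Let $g^\star(t)$ be the minimum of $c+\psi(s)$ over $(c,s)\in\frac1t\sum_{j\le t}\operatorname{conv}\mathcal O_j$. This is the value of PEN at the empirical parameters. A schedule is *asymptotically optimal* if $g(t)-g^\star(t)\to0$.

## III. Curvature Indices

We now pass to a time scale on which averaging is time invariant. Extend $ts(t)$ linearly between integers, put $\tau=\log t$, and let a dot denote $d/d\tau=t\,d/dt$. With $v=v_{\lceil t\rceil}$, every schedule satisfies
$$\dot s=v-s. \tag{2}$$
Accordingly, a *path* is a Lipschitz curve $x(\tau)$ in $\mathcal V$ with $x+\dot x\in\mathcal V$ almost everywhere.

For regular $\psi$, the largest relative growth rate of the Hessian along a path is the continuous function
$$\lambda(x,\dot x)=\max_{\xi\ne0}\frac{\nabla^3\psi(x)[\dot x,\xi,\xi]}{\nabla^2\psi(x)[\xi,\xi]}.$$
Define
$$\chi=\sup\frac1L\int_0^L\lambda(x,\dot x)\,d\tau,\qquad \Lambda=\max_{r,v\in[a,b]}\frac{(v-r)U'''(r)}{U''(r)},$$
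where the supremum is over all $L>0$ and all paths with $x(L)=x(0)$. Both numbers are finite and nonnegative.

The threshold 2 has a simple origin. By (2), averaging shrinks squared distances at rate 2. Greedy decisions do not increase distance measured with the Hessian, but the input can make the Hessian itself grow.

We need two technical lemmas, which are proved in the Appendix.

**Lemma 1.** *Let $\psi$ be regular.*

1. *If $\chi'>\chi$, there is $C$ such that $\int_0^L\lambda\,d\tau\le\chi'L+C$ for every path and every $L$.*
2. *If $\chi'<\chi$, there is a smooth periodic path, with $x$ and $x+\dot x$ interior to $\mathcal V$, on which the mean of $\lambda$ exceeds $\chi'$.*

The second lemma turns curves into finite-state inputs. Given $0<\rho\le1$, call slot $j$ *marked* if $\lfloor j^\rho\rfloor>\lfloor(j-1)^\rho\rfloor$. For $\rho=1$ every slot is marked. Given an integer $T$, write $\tau_t=\log(t/T)$.

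**Lemma 2.** *Let $x$ be Lipschitz and periodic, and let $q$ be a periodic step function with $\|q-x-\dot x/\rho\|\le\nu$ almost everywhere. Put*
$$X(t)=T^\rho x(0)+\sum_{T<j\le t,\ j\text{ marked}}q(\tau_j).$$
*Then $\|t^{-\rho}X(t)-x(\tau_t)\|\le\nu+CT^{-\rho}$ for all $t\ge T$, where $C$ depends only on $q$ and $\rho$.*

## IV. Forgetting Proof

In this section we compare two schedules on the same input. We first derive a drift inequality, then prove forgetting, and finally deduce optimality. Throughout, $\psi$ is regular and $C$ denotes constants independent of time.

### A. Lyapunov Function

Put $\delta=s-s'$, $s_\theta=s'+\theta\delta$ and
$$B=(\nabla\psi(s)-\nabla\psi(s'))^T\delta=\int_0^1\nabla^2\psi(s_\theta)[\delta,\delta]\,d\theta .$$
By regularity, $B$ lies between two positive multiples of $\|\delta\|^2$.

**Lemma 3.** *With $E=2e_{\lceil t\rceil}+2e'_{\lceil t\rceil}+C/t$, we have almost everywhere*
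$$\dot B\le-2B+\int_0^1\nabla^3\psi(s_\theta)[\dot s_\theta,\delta,\delta]\,d\theta+E. \tag{3}$$
*If both schedules are nearly greedy and $\delta\to0$, then they merge.*

*Proof.* Each schedule could have chosen the other's option, and the averages move by $O(1/t)$ within a slot. Hence
$$p-p'+\nabla\psi(s)^T(v-v')\le e_{\lceil t\rceil}+C/t, \tag{4}$$
and likewise with the schedules exchanged. Adding the two inequalities cancels the powers and gives $2(\nabla\psi(s)-\nabla\psi(s'))^T(v-v')\le E$.

Differentiating the integral form of $B$, with $\dot\delta=v-v'-\delta$, gives
$$\dot B=2(\nabla\psi(s)-\nabla\psi(s'))^T(v-v')-2B+\int_0^1\nabla^3\psi(s_\theta)[\dot s_\theta,\delta,\delta]\,d\theta,$$
and (3) follows.

For the last claim, note that $v-v'=\frac{d}{dt}(t\delta)$ and $\frac d{dt}\nabla\psi(s)=O(1/t)$. Integrating (4) by parts yields
$$t(c-c')\le o(t)+Ct\|\delta(t)\|+C\int_1^t\|\delta(\sigma)\|\,d\sigma=o(t).$$
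The reverse inequality follows by symmetry. ∎

### B. Forgetting Proof

**Theorem 1** (*general costs*). *If $\psi$ is regular and $\chi<2$, then on every input any two nearly greedy schedules merge.*

The plan is to show that nearby schedules approach each other, and then to connect distant schedules by a chain of nearby ones.

*Proof.* The midpoint $\bar s=(s+s')/2$ is a path, and $\int_0^1\dot s_\theta\,d\theta=\dot{\bar s}$. By uniform continuity of $\nabla^2\psi$ and $\nabla^3\psi$, (3) implies
$$\dot B\le\big(\lambda(\bar s,\dot{\bar s})-2+\omega(\|\delta\|)\big)B+E,$$
where $\omega$ depends only on $\psi$ and $\mathcal V$, and $\omega(0+)=0$. By Lemma 1 and Gronwall's inequality, there are $\nu,\mu>0$ and $C_1\ge1$ such that
$$\|\delta(t)\|\le C_1(T/t)^{\mu}\|\delta(T)\|+C_1\Big(\frac1T\int_T^tE\,d\sigma\Big)^{1/2} \tag{5}$$
as long as $\|\delta\|\le\nu$ on $[T,t]$.

Fix $M>1$ and an integer $K>2C_1\operatorname{diam}(\mathcal V)/\nu$. Divide the segment from $s(T)$ to $s'(T)$ into $K$ equal parts. Treat each intermediate point as an average at time $T$, and run Algorithm 1 from it on the same input without mistakes. Together with the two given schedules, this gives a chain of $K+1$ runs.

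For neighbors in the chain, the last term of (5) tends to zero as $T\to\infty$, uniformly for $t\le2MT$. The first term is less than $\nu/2$. Thus, for large $T$, neighbors cannot reach distance $\nu$ before time $2MT$, and (5) holds throughout.

Summing along the chain with $T=\lfloor t/M\rfloor$ gives
$$\limsup_{t\to\infty}\|s(t)-s'(t)\|\le C_1M^{-\mu}\operatorname{diam}(\mathcal V).$$
Let $M\to\infty$ and apply Lemma 3. ∎

For link utilities we can include the critical value and obtain rates.

**Theorem 2** (*link utilities*). *Let $\psi$ be given by (1), with $\alpha=2$ and $\Lambda\le2$. On every input, any two nearly greedy schedules merge. If both make finitely many mistakes, then*
$$t\|s(t)-s'(t)\|=\begin{cases}O(\sqrt t),&\Lambda<1,\\ O(\sqrt{t\log t}),&\Lambda=1,\\ O(t^{\Lambda/2}),&1<\Lambda<2.\end{cases}$$

*Proof.* Put $\kappa=-U''$ and
$$D(r,v)=2\kappa(r)-(v-r)\kappa'(r)\ge(2-\Lambda)\kappa(r).$$
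Let $i$ range over the throughput coordinates, and write $v_\theta=v'+\theta(v-v')$. Then (3) becomes
$$\dot B\le-2\beta\|w-w'\|^2-\sum_i\delta_i^2\int_0^1D(s_{\theta,i},v_{\theta,i})\,d\theta+E. \tag{6}$$
In particular $\dot B\le-(2-\Lambda)B+E$. After the last mistake, this gives $\frac d{dt}(t^{2-\Lambda}B)\le Ct^{-\Lambda}$, and integration proves the three rates.

It remains to prove merging, including at $\Lambda=2$. Let $\kappa_0=\min\kappa$. The function $D(r,\cdot)$ is affine and nonnegative on $[a,b]$, and $D(r,r)\ge2\kappa_0$. Its value at one endpoint is therefore at least $2\kappa_0$, so
$$D(r,v)\ge\frac{2\kappa_0\min(v-a,\,b-v)}{b-a}.$$
The point $v_{\theta,i}$ is at distance at least $\min(\theta,1-\theta)|v_i-v_i'|$ from both endpoints. Hence the integral in (6) is at least $3k|v_i-v_i'|$, where $k=\kappa_0/(6(b-a))$. On the other hand,
$$\frac d{d\tau}|\delta_i|^3\le3\delta_i^2|v_i-v_i'|-3|\delta_i|^3 .$$
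Thus $V=B+k\sum_i|\delta_i|^3$ satisfies
$$\dot V\le-2\beta\|w-w'\|^2-3k\sum_i|\delta_i|^3+E\overset{(a)}{\le}-k_1V^{3/2}+E\overset{(b)}{\le}-k_1\nu(V-\nu^2)+E,$$
where $(a)$ holds for some $k_1>0$ because $\delta$ is bounded, and $(b)$ holds for every $\nu>0$. With $\mu=k_1\nu$, we obtain
$$V(t)\le\nu^2+t^{-\mu}V(1)+t^{-\mu}\int_1^t\sigma^{\mu-1}E\,d\sigma .$$
Since $\int_1^tE\,d\sigma=o(t)$, integration by parts shows that the last term tends to zero. As $\nu$ is arbitrary, $V\to0$, and Lemma 3 applies. ∎

### C. Optimality Proof

We next show that an asymptotically optimal schedule must be nearly greedy, even if it knows the future.

**Theorem 3** (*optimal cost*). *Under the assumptions of Theorem 1 or Theorem 2, if some schedule is asymptotically optimal on an input, then so is every nearly greedy schedule.*

*Proof.* Let the primed schedule be asymptotically optimal. It suffices to show that it is nearly greedy, since the two schedules then merge.

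Let $e'_j(t)$ be the error of its $j$th choice when scores are computed at $s'(t)$, and put $\Gamma(t)=\frac1t\sum_{j\le t}e_j'(t)$. In each slot $j\le t$, move a fraction $\theta\in(0,1)$ of the choice to the option that is best for these scores. Smoothness gives
$$g^\star(t)\le g'(t)-\theta\Gamma(t)+C\theta^2 .$$
Since $\theta$ is arbitrary, $\Gamma(t)\to0$.

For $(1-\theta)t<j\le t$ we have $|e'_j-e'_j(t)|\le C(\theta+1/t)$. The errors $e'_j$ in this window therefore sum to at most $C\theta^2t+o(t)$. Hence the finite number $\bar e=\limsup\frac1t\sum_{j\le t}e'_j$ satisfies $\bar e\le(1-\theta)\bar e+C\theta^2$. Thus $\bar e\le C\theta$ for every $\theta$, and $\bar e=0$. ∎

## V. Converse Proof

This section constructs inputs on which mistakes persist. They are periodic in logarithmic time and have at most two modes per slot. The *excess* is the score of the second mode minus that of the first. In each construction we make the excess negative along the schedule that keeps choosing the second mode.

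### A. General Costs

**Theorem 4** (*converse for general costs*). *If $\psi$ is regular and $\chi>2$, there is a finite-state input with two options per slot on which Algorithm 1 does not forget.*

*Proof.* Take the periodic path $x$ of Lemma 1 with $\chi'=2$, and put $H=\nabla^2\psi(x)$. The dimension is at least two, since in dimension one $\lambda=\dot H/H$ has mean zero.

Choose piecewise constant near-maximizers in the definition of $\lambda$, and join them over short intervals by curves that avoid the origin. After normalization, we obtain a periodic $C^1$ field $\xi$ with $\xi^TH\xi=1$, for which $k=\xi^T\dot H\xi$ has mean $\bar k>2$.

Let $\varphi$ be periodic with $\dot\varphi=(k-\bar k)/2$, and set $y=e^\varphi\xi$ and $d=y+\dot y$. Since $2\xi^TH\dot\xi=-k$,
$$y^THd=e^{2\varphi}(1+\dot\varphi-k/2)=e^{2\varphi}(1-\bar k/2)<0 .$$

Consider the options $(0,v)$ and $(p,v+\eta d)$, where
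$$v=x+\dot x,\qquad p=-\eta\nabla\psi(x+\eta y/2)^Td .$$
The excess is $-\frac12\eta^2y^THd+o(\eta^2)$ at $x$, and $\frac12\eta^2y^THd+o(\eta^2)$ at $x+\eta y$. Fix $\eta>0$ so small that these are respectively positive and negative for all $\tau$, and that $v+\eta d$ and $x+\eta y$ are interior to $\mathcal V$.

In slots $t\le T$, offer $(0,x(0))$ and $(p_0,x(0)+\eta y(0))$, with $p_0$ so large that the first always has the smaller score. In slots $t>T$, offer step function approximations of the two options above, evaluated at $\tau_t$. Adding a constant makes all powers nonnegative.

By Lemma 2 with $\rho=1$, for fine approximations and large $T$, the schedule that always chooses the first option stays uniformly close to $x(\tau_t)$. The one that always chooses the second stays uniformly close to $(x+\eta y)(\tau_t)$. Both signs of the excess are preserved, so neither schedule makes a mistake after $T$. Since $y$ never vanishes, they do not merge. ∎

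### B. Link Utilities

The next construction uses neither powers nor queues. We store an imbalance between two links while their curvature $-U''$ grows. We then hand it to another pair of links while the first pair recovers.

**Theorem 5** (*converse for link utilities*). *Let $\psi(r)=-\sum_iU(r_i)$, with zero powers and rates in $[a,b]$.*

1. *If $0<\rho\le1$ and $2\rho<\Lambda$, there are a network, a finite-state input and two schedules without mistakes, first differing at a tie, such that $\liminf t^{1-\rho}\|r(t)-r'(t)\|>0$.*
2. *If $\Lambda>2$, there are a network, a finite-state input and a slot $T$ with the following properties. Without mistakes, Algorithm 1 has $g(t)=g^\star(t)$ for all $t$, and a certain link always receives rate $b$. After a single mistake in slot $T$, it chooses the other mode in every later slot, and that link receives rate $a$ forever. The cost gap then has lower limit at least $U(b)-U(a)$. Neither run meets a tie.*

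Part 1 shows that the exponent $\Lambda/2$ cannot be lowered when $1\le\Lambda\le2$.

*Proof.* We first construct the curves. With $\kappa=-U''$, pick $r_0,v_0\in(a,b)$ such that $(v_0-r_0)\kappa'(r_0)>2\rho\kappa(r_0)$. Let $f$ be smooth and $1$-periodic, with values in $(a,b)$, mean $r_0$ and $f(0)=v_0$. Put
$$x(\tau)=r_0+\int_0^\tau\big(f(\sigma/\ell)-r_0\big)\,d\sigma .$$
This curve has period $\ell$ and equals $r_0+O(\ell)$. For small $\ell$, both $x$ and $x+\dot x$ lie in $(a,b)$. On an open arc $J$ around $0$ we have $\frac d{d\tau}\log\kappa(x)>2\rho$.

Cover the circle $\mathbb R/\ell\mathbb Z$ by translates $J_1,\dots,J_K$ of $J$, and let $x_j$ be the corresponding translates of $x$. Choose smooth $\xi_j$ supported in $J_j$ with $\sum_j\xi_j^2=1$. Set $y_j=\xi_j/\sqrt{\kappa(x_j)}$ and $d_j=y_j+\dot y_j/\rho$. Since $\sum_j\xi_j\dot\xi_j=0$, there is $\mu>0$ such that, for all $\tau$,
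$$\sum_j\kappa(x_j)y_jd_j=\sum_j\xi_j^2\Big(1-\frac1{2\rho}\frac d{d\tau}\log\kappa(x_j)\Big)\le-2\mu. \tag{7}$$

We next define the network, which has $K$ pairs of links. Let $\hat v_j$ and $\hat d_j$ be periodic step functions within $\nu$ of $x_j+\dot x_j$ and $d_j$. The two links of pair $j$ receive the following rates.

| Slot | Balanced mode | Skewed mode |
|---|---|---|
| $t<T$ | $x_j(0)$ each | not offered |
| $t=T$ | $x_j(0)$ each | $x_j(0)\pm\eta T^\rho y_j(0)$ |
| $t>T$ | $\hat v_j(\tau_t)$ each | $\hat v_j(\tau_t)\pm\eta\hat d_j(\tau_t)$, offered in marked slots |

The mean throughput $m_j(t)$ of each pair does not depend on the schedule. By concavity, the schedule that is always balanced is optimal at every time. Its excess is always zero, so it makes no mistakes.

The schedule that is skewed whenever possible has throughputs $m_j(t)\pm\eta t^{\rho-1}\tilde y_j(t)$ for $t\ge T$. By Lemma 2, $m_j(t)$ and $\tilde y_j(t)$ are within $\nu+CT^{-\rho}$ of $x_j(\tau_t)$ and $y_j(\tau_t)$, and neither depends on $\eta$. By the mean value theorem, its excess in a marked slot $t+1>T$ is
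$$2\eta^2t^{\rho-1}\sum_j\kappa(\tilde m_j)\,\tilde y_j(t)\,\hat d_j(\tau_{t+1}),\qquad|\tilde m_j-m_j(t)|\le\eta|\tilde y_j(t)| .$$
Choose $\nu$ small, then $T$ large, then $\eta$ small. All rates then lie in $[a,b]$, and by (7) the sum is at most $-\mu$. Thus this schedule also makes no mistakes. Since $\sum_j y_j^2$ is bounded away from zero, part 1 follows.

For part 2, take $\rho=1$ and $N$ copies of these links, all driven by the same choice of mode. Add one link with rate $b$ in balanced modes and rate $a$ in skewed modes. The balanced schedule remains optimal at every time, and its excess is now $(b-a)U'(b)>0$. After slot $T$, the excess of the skewed schedule is at most
$$(b-a)U'(a)-2N\eta^2\mu,$$
which is negative for large $N$. Its only mistake is therefore in slot $T$. By concavity it gains no utility on the pairs, and the throughput of the added link tends to $a$. ∎

**Corollary 1** (*exact criterion*). *For the cost (1) with $\alpha=2$, the following are equivalent:*

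1. *$\Lambda\le2$.*
2. *Algorithm 1 forgets on every input of every network with rates in $[a,b]$.*
3. *On every such input, Algorithm 1 is asymptotically optimal whenever some schedule is.*

*Proof.* Theorems 2 and 3 show that statement 1 implies the others. If $\Lambda>2$, Theorem 5 refutes statement 2.

To refute statement 3, delete the balanced mode from slot $T$ in part 2 of that theorem. Algorithm 1 then follows the skewed schedule. The schedule that is balanced in all other slots is within $O(1/t)$ of optimal. ∎

### C. Penalty Exponent

We finally consider minimum power scheduling, where $\psi(w)=\frac\beta\alpha\|w\|^\alpha$. For $\alpha=2$ we have $\chi=0$, so Algorithm 1 always forgets by Theorem 1. Every other exponent fails.

**Theorem 6** (*penalty exponent*). *Let $\alpha>1$, $\alpha\ne2$, and fix $\beta,\epsilon,z_{\max}$. There is a single-hop network with two links, constant arrivals and a finite-state input such that Algorithm 1 has $g(t)=g^\star(t)$ for all $t$, while a run with one mistake has $c'(t)\ge c(t)+1$ for all large $t$. In both runs, each link's average service always exceeds its arrival rate.*

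*Proof.* Put $h=\epsilon/3$ and
$$w_A=h(2,1),\quad w_B=h(1,2),\quad\zeta=(-1,1),\quad y_0=\tfrac h2\operatorname{sgn}(\alpha-2)\,(1,1).$$
The segment $I=[w_A,w_B]$ and its translate $I+y_0$ lie in $(0,\epsilon)^2$. Consider
$$F(w)=\nabla\psi(w)^T\zeta=\beta\|w\|^{\alpha-2}(w_2-w_1).$$
Because $\alpha>1$, its derivative along $I$ from $w_A$ to $w_B$ is positive. The sign of $y_0$ gives $F(w_A+y_0)<F(w_A)$.

Let $d_A=2y_0+N\zeta$ and $d_B=2y_0-N\zeta$. For large $N$ and $J\in\{A,B\}$, the function $\nabla\psi(w)^Td_J$ is minimized over $I$ at $w_J$. By symmetry, the number
$$\mu=\tfrac12\big(\nabla\psi(w_J)-\nabla\psi(w_J+y_0)\big)^Td_J$$
does not depend on $J$, and it tends to infinity with $N$. Fix $N$ so large that also $\mu/6\ge1+\psi(\epsilon\mathbf 1)$. With $p_J=\mu-\nabla\psi(w_J)^Td_J$, we have
$$p_J+\nabla\psi(w)^Td_J\ \begin{cases}\ge\mu,&w\in I,\\=-\mu,&w=w_J+y_0.\end{cases} \tag{8}$$

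Define periodic step functions $v$ and $d$ with four phases of length $\ell$:

| Phase | $v$ | $d$ |
|---|---|---|
| rest at $A$ | $w_A$ | $d_A$ |
| move to $B$ | $(w_B-e^{-\ell}w_A)/(1-e^{-\ell})$ | $0$ |
| rest at $B$ | $w_B$ | $d_B$ |
| move to $A$ | $(w_A-e^{-\ell}w_B)/(1-e^{-\ell})$ | $0$ |

The solution of $\dot x=v-x$ with $x(0)=w_A$ is periodic, stays in $I$, and equals $w_J$ during the rest at $J$. The periodic solution of $\dot y=d-y$ has mean $y_0$ and a derivative bounded independently of $\ell$. Hence $y=y_0+O(\ell)$.

We specify each mode by its vector $v$ at slack $u=\epsilon\mathbf 1$. The first mode has zero power and vector $w_A$ for $t\le T$, and zero power and vector $v(\tau_t)$ afterwards. A second mode is offered in two cases:

- In slot $T$, it has vector $w_A+Ty(0)$ and a power so large that its excess is positive on $[0,\epsilon]^2$.
- During a rest at $J$ after slot $T$, it has vector $w_J+d_J$ and power $p_J$.

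These finitely many vectors are realized by nonnegative rates $G=A+\epsilon\mathbf 1-v$ if the constant arrival vector $A$ is large. Adding a constant makes the powers nonnegative.

Consider the schedule that always takes the first mode and the schedule that takes the second whenever possible, both with $u=\epsilon\mathbf 1$ and $w(0)=w_A$. By Lemma 2, after slot $T$ their averages are within $O(1/T)$ of $x$ and $x+y$.

Take $\ell$ small and then $T$ large. Both averages stay in $(0,\epsilon)^2$. Hence $u=\epsilon\mathbf 1$ is the greedy slack, and average service exceeds the arrival rate. By (8), the first schedule makes no mistakes, and the second makes one only in slot $T$.

Both excesses in (8) are at least $\mu/2$ at every value $w(t)$ of the first schedule. All its past choices therefore minimize the scores computed at $w(t)$, and convexity gives $g(t)=g^\star(t)$.

For small $\ell$ and large $t$, at least one third of the slots are rest slots. Convexity then gives
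$$g'(t)-g(t)\ge c'(t)-c(t)+\nabla\psi(w(t))^T\big(w'(t)-w(t)\big)\ge\mu/6 .$$
Since $\psi(w'(t))\le\psi(\epsilon\mathbf 1)$ and $\psi\ge0$, we conclude that $c'(t)-c(t)\ge1$. ∎

## VI. Examples

We now evaluate Corollary 1 for some standard utilities, where $\gamma,k>0$.

| Utility | $\Lambda$ | Forgets in all networks |
|---|---|---|
| $\gamma$-fair [14]: $U'(r)=r^{-\gamma}$, $a>0$ | $(1+\gamma)(1-a/b)$ | iff $\gamma\le\frac{b+a}{b-a}$ |
| $\log(1+kr)$ | $\frac{2k(b-a)}{1+kb}$ | always |
| $1-e^{-kr}$ | $k(b-a)$ | iff $k(b-a)\le2$ |

A utility on $(0,\infty)$ satisfies $\Lambda\le2$ for every positive rate range exactly when
$$0\le-\frac{rU'''(r)}{U''(r)}\le2\qquad\text{for all }r>0 .$$
The middle expression is the *relative prudence* of Kimball [15]. For the $\gamma$-fair family it equals $1+\gamma$. Thus proportional fairness, $\gamma=1$, is the last member of the family that forgets for every rate range.

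Small networks can already fail. Suppose $\gamma>1$ and $b/a>(\gamma+3)/(\gamma-1)$. In the proof of Theorem 5 with $\rho=1$, we can choose
$$a<v_0<r_0\frac{\gamma-1}{\gamma+1},\qquad 2r_0-v_0<b .$$
Then $f$ can equal $v_0$ on an arc longer than half its period, so $K=2$ suffices for small $\ell$. For example, with $\gamma=2$ every network forgets when $b/a\le3$. Some network fails when $b/a>3$, and a network of four links fails when $b/a>5$.

## VII. Conclusion

Without the SLLN, whether the greedy primal-dual scheduler corrects its mistakes depends on a comparison between the growth rate of the Hessian and the averaging rate 2. We obtained exact criteria for link utilities and for the penalty exponent, and a criterion for all regular costs with $\chi\ne2$. Our counterexamples use specially designed modes. Restricted classes of networks, such as those serving one link per slot, may tolerate more utilities.

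## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Place the origin in the interior of $\mathcal V$. If $x$ is a path, so is $(1-\nu)x$. By uniform continuity, this replacement changes $\lambda$ by an amount that tends to zero with $\nu$, uniformly over all paths.

For part 1, choose $\nu$ so that the change is at most $\chi'-\chi$. The endpoints of the new path lie in $(1-\nu)\mathcal V$. Join them by a segment traversed so slowly that its velocity lies in $\nu\mathcal V$. This closes the path in a time bounded independently of $x$ and $L$. Since $\lambda$ is bounded on paths, the definition of $\chi$ gives the claim.

For part 2, take a closed path with mean above $\chi'$, shrink it slightly as above, and mollify its periodic extension. By convexity, $x$ and $x+\dot x$ remain in $(1-\nu)\mathcal V$. The mollified paths converge uniformly, and their derivatives converge boundedly almost everywhere. Hence the mean of $\lambda$ eventually exceeds $\chi'$. ∎

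*Proof of Lemma 2.* Differentiation shows that
$$t^\rho x(\tau_t)=T^\rho x(0)+\int_T^t(x+\dot x/\rho)(\tau_\sigma)\,d(\sigma^\rho).$$
Replacing the integrand by $q(\tau_\sigma)$ changes the right side by at most $\nu t^\rho$.

The interval $[T,t]$ splits into $O(1+\log(t/T))$ pieces on which $q(\tau_\sigma)$ is constant. On each piece, the number of marked slots differs from the increment of $\sigma^\rho$ by $O(1)$. The claim follows because $t^{-\rho}(1+\log(t/T))\le CT^{-\rho}$ for $t\ge T$. ∎

## References

[1] Q. Li and R. Negi, "Scheduling in wireless networks under uncertainties: A greedy primal-dual approach," arXiv:1001.2050, 2010.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automat. Control*, vol. 37, 1992.

[3] H. J. Kushner and P. A. Whiting, "Convergence of proportional-fair sharing algorithms under general conditions," *IEEE Trans. Wireless Commun.*, vol. 3, 2004.

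[4] A. L. Stolyar, "Maximizing queueing network utility subject to stability: Greedy primal-dual algorithm," *Queueing Systems*, vol. 50, 2005.

[5] M. J. Neely, "Optimal convergence and adaptation for utility optimal opportunistic scheduling," arXiv:1710.01342, 2017.

[6] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960, 2010.

[7] T. Si Salem, G. Iosifidis and G. Neglia, "Enabling long-term fairness in dynamic resource allocation," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, 2022.

[8] Z. Yang, L. Liao, Y. Gao and C. Kroer, "Online fair allocation with best-of-many-worlds guarantees," arXiv:2408.02403, 2024.

[9] Z. Yang, R. Kumar and C. Kroer, "Online generalized-mean welfare maximization: Achieving near-optimal regret from samples," arXiv:2602.10469, 2026.

[10] A. Sharifnassab, J. N. Tsitsiklis and S. J. Golestani, "Fluctuation bounds for the max-weight policy with applications to state space collapse," *Stochastic Systems*, vol. 10, 2020.

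[11] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[12] V. V. Kulkarni and M. G. Safonov, "Incremental positivity nonpreservation by stability multipliers," *IEEE Trans. Automat. Control*, vol. 47, 2002.

[13] S. Hanneke, "Learning whenever learning is possible: Universal learning under general stochastic processes," *J. Mach. Learn. Res.*, vol. 22, 2021.

[14] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, vol. 8, 2000.

[15] M. S. Kimball, "Precautionary saving in the small and in the large," *Econometrica*, vol. 58, 1990.
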